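# Multi-task Learning of Low-dimensional Kernels in Polynomial Time under Two-sided Probabilistic Lipschitzness

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing many related tasks can search for a kernel under which nearby points rarely receive different labels. Pentina and Ben-David (2018) showed that this is statistically feasible when all candidate kernels have comparable covering numbers, and asked for an efficient algorithm. We give one for every linearly parametrized family of kernels, including Mahalanobis metrics and combinations of base kernels. The tasks must share their marginal distribution, which is otherwise arbitrary. We assume a two-sided form of Probabilistic Lipschitzness: for some kernel in the family, the probability that a random task separates two points is a monotone, polynomially decaying function of their distance, up to a distortion of distances by a factor $L$. Only this one kernel needs to have small doubling dimension $d$.

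For fixed $d$ and $L$, the algorithm runs in time polynomial in the inverse accuracy and in the norm of the kernel's parameter. It uses two labeled examples per task. Nearest Neighbor with the learned kernel is as accurate on new tasks, up to a prescribed additive error, as with the best of all metrics. If logarithmic-size juntas cannot be learned in polynomial time, then neither a one-sided condition nor a single task suffices for such a result. The exponent of our running time is $O(dL\log^2L)$, and statistical query algorithms need exponent $\Omega(dL)$.

## 1. Introduction

The number of examples that Nearest Neighbor needs depends heavily on the metric. If irrelevant features dominate the distance, this number can be exponential in the number of features. Under a suitable metric it depends only on the intrinsic dimension of the problem. Multi-task learning offers a way to find such a metric, because the evidence for it can be collected from many tasks, each contributing very little.

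Pentina and Ben-David (2018) formalized this idea through Probabilistic Lipschitzness (PL). They scored a kernel by the probability that two random points are close and differently labeled, and proved that the score can be estimated uniformly over a family of finite pseudodimension. This gave guarantees for Nearest Neighbor and for active learning. They left two problems open. Their analysis needs a common covering bound for all kernels in the family, and it provides no efficient algorithm.

The two problems are related. Pushing differently labeled points apart is a convex constraint on the kernel, but keeping its dimension low is not. The interesting families are those in which most kernels are high-dimensional and the useful one is not, as when a matrix of small rank is sought among all Mahalanobis metrics. Searching a cover of such a family takes time exponential in the number of parameters. Approximating the labels by polynomials takes time exponential in a power of the inverse accuracy.

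In this work we give a condition under which both problems can be solved. PL says that close points are rarely separated by a task. We also require that points much farther apart are separated more often. This is a form of task diversity, and it imposes no parametric form on the labeling functions. For tasks with a common marginal distribution we prove the following.

- Under the two-sided condition, with polynomial decay and fixed distortion and doubling dimension, the probability that a task separates two points can be learned in polynomial time from two labels per task (Theorem 3). Without the decay and doubling assumptions, a covering bound for the one good kernel gives quasi-polynomial time.
- The learned kernel is nearly optimal for Nearest Neighbor among all metrics (Theorem 4). For power-law decay, a member of the original family is optimal up to a constant factor (Theorem 5). The learned kernel also yields one order of label queries that competes with every non-adaptive query-and-copy procedure at every budget (Theorem 6).
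- Dropping the second side of the condition, or the access to other tasks, would give a polynomial-time algorithm for logarithmic-size juntas (Theorem 7). For statistical query algorithms the exponent must grow linearly in both the dimension and the distortion (Theorem 8).

Thus, if juntas are hard, additional tasks can turn a computationally intractable problem into a tractable one.

The algorithm rests on one observation. A predictor of disagreement that is calibrated against polynomials of constant degree cannot overlook a constant fraction of close pairs, whatever the distribution. This lets us pass from any region to a constant fraction of it on which tasks disagree half as often. The argument applies again inside the new region, so higher accuracy requires more rounds but no higher degree.

**Related work.** PL is due to Urner et al. (2011), and its use in active learning to Urner et al. (2013). The probability that a random task separates two points is the canonical distortion measure of Baxter (1997). Baxter and Bartlett (1997) studied its optimality for Nearest Neighbor and the sample size needed to learn it. Our contribution is to learn it efficiently. Aliakbarpour et al. (2024) and Alon et al. (2024) study distribution-free meta-learning from few examples per task, by empirical risk minimization over the family.

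The efficient methods known to us restrict the form of the tasks or the input distribution. Kong et al. (2020), Tripuraneni et al. (2021) and Ding et al. (2026) treat linear regression. Bairaktari et al. (2023) treat halfspaces with a margin. Collins et al. (2024) treat nonlinear tasks on the uniform hypercube.

Without distortion, our problem is a monotone single-index model on pairs. Such models are learnable efficiently for Lipschitz links (Kalai, 2004; Kalai and Sastry, 2009), and Gollakota et al. (2023) connect them with calibration. Distortion allows the low-order correlations used by these methods to vanish. We borrow multicalibration from Hébert-Johnson et al. (2018), and the use of kernels to search over polynomials of a linear form from Shalev-Shwartz et al. (2011). Daniely (2015) combined polynomial approximation with localization for halfspaces on the sphere.

## 2. Two-sided Probabilistic Lipschitzness

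An *environment* consists of a distribution $D$ on a domain $\mathcal X$ and a distribution $Q$ over labeling functions $f:\mathcal X\to\{-1,1\}$. Both are unknown. Each training task draws $f\sim Q$ and $x,x'\sim D$ independently, and reveals $(x,f(x))$ and $(x',f(x'))$. Define
$$\rho(x,x')=\Pr_{f\sim Q}[f(x)\ne f(x')],\qquad K_Q(x,x')=\mathop{\mathbf E}_{f\sim Q}f(x)f(x')=1-2\rho(x,x').$$
Then $\rho$ satisfies the triangle inequality and $K_Q$ is a kernel. All sets and functions are assumed measurable. Conditions on $\mathcal X$ only need to hold on a subset of $D$-measure one, which the learner need not know.

For a kernel $K$, let $\|x-x'\|_K^2=K(x,x)-2K(x,x')+K(x',x')$. The family of candidates is described by a known map $\varphi$ from $\mathcal X\times\mathcal X$ to the unit ball of a Hilbert space. Running time counts arithmetic operations and inner products between values of $\varphi$.

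**Definition 1 (Representable kernel)** *For $B\ge1$, a kernel $K$ is $B$-representable if there is $\theta$ with $\|\theta\|\le B^2$ such that $\|x-x'\|_K^2=\langle\theta,\varphi(x,x')\rangle$ for all $x,x'$.*

Mahalanobis metrics on a domain of diameter one correspond to $\varphi(x,x')=(x-x')(x-x')^\top$. Nonnegative combinations of $p$ base kernels of diameter at most one correspond to $\varphi_j(x,x')=\|x-x'\|_{K_j}^2/\sqrt p$. We say that $K$ has *doubling dimension* at most $d$ if every ball of its distance can be covered by $2^d$ balls of half the radius.

**Definition 2 (PL-Two-sided)** *Let $L\ge2$, and let $\psi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded, with $\psi(0)=0$. The environment satisfies $(\psi,L)$-PL-Two-sided with respect to $K$ if for all $x,x'$:*
$$\psi\big(\|x-x'\|_K/L\big)\le\rho(x,x')\le\psi\big(\|x-x'\|_K\big).\tag{1}$$
*It has polynomial decay if, in addition, $\psi(1)\le1$ and $\psi(\lambda/L)\le\psi(\lambda)/2$ for all $\lambda$.*

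The upper bound is a pointwise PL condition, averaged over tasks. The lower bound is the diversity requirement. Between the two, $\rho$ may depend on $x$ and $x'$ in any way. The learner does not know $\psi$.

**Perturbed Lipschitz tasks.** Let $u$ be an unknown linear map that sends $\mathcal X$ into the unit ball of $\mathbb R^k$. Consider the tasks
$$f(x)=\operatorname{sign}\big(g(u(x))+\sigma\langle\xi,u(x)\rangle-b\big),\qquad 0<\sigma\le1.$$
Here $g$ has an arbitrary distribution over 1-Lipschitz functions into $[-1,1]$, the vector $\xi$ is uniform on the unit sphere, and $b$ is uniform on $[-2,2]$, all independently. Writing $\Delta$ for differences between $x$ and $x'$, we have $\rho=\frac14\mathbf E|\Delta g+\sigma\langle\xi,\Delta u\rangle|$. This is at most $\|\Delta u\|/2$. By the symmetry of $\xi$, it is at least $\frac\sigma4\mathbf E|\langle\xi,\Delta u\rangle|\ge\sigma\|\Delta u\|/(4\sqrt{3k})$. So Definition 2 holds with polynomial decay for the Mahalanobis distance $\|\Delta u\|$, with $\psi(\lambda)=\lambda/2$, $L=2\sqrt{3k}/\sigma$ and $d=O(k)$.

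**Power laws.** Suppose that
$$\kappa\|x-x'\|_K^\alpha\le\rho(x,x')\le\|x-x'\|_K^\alpha.\tag{2}$$
Then Definition 2 holds with polynomial decay for $\psi(\lambda)=\lambda^\alpha$ and $L=\max\{2,2^{1/\alpha},\kappa^{-1/\alpha}\}$. For example, let $\alpha\le1$ and let the diameter be at most one. The sign of a centered Gaussian process with covariance $\exp(-\|x-x'\|_K^{2\alpha})$ has $\rho=\frac1\pi\arccos\exp(-\|x-x'\|_K^{2\alpha})$, which satisfies (2) with $\kappa=1/\pi$. It suffices that a constant fraction of the tasks be of this kind, provided that the others satisfy the upper bound in (2).

## 3. Estimating the kernel of the environment

The following is our main result. Apart from the cost of one inner product, its bounds do not depend on the dimension of the family.

**Theorem 3** *Let $0<\epsilon\le1/2$, and let the environment satisfy $(\psi,L)$-PL-Two-sided with respect to an unknown $B$-representable kernel $K$. In each case below there is an algorithm that is given $\varphi$ and the numerical parameters, uses two labeled examples per task, and outputs a kernel $\widehat K$ with unit diagonal such that $\widehat\rho=(1-\widehat K)/2$ satisfies*
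$$\mathbf E\,|\widehat\rho(x,x')-\rho(x,x')|\le\epsilon.\tag{3}$$
*The expectation is over the training data and independent $x,x'\sim D$.*

*(a) If the decay is polynomial and $K$ has doubling dimension at most $d$, where $d\ge1$, then the number of tasks, the running time and the time to evaluate $\widehat K$ are at most*
$$(B/\epsilon)^{O(dL\log^2L)}.$$

*(b) If $\psi(\lambda)\le\epsilon/300$ for some $\lambda\in(0,1]$, and $\mathcal X$ is covered by $r\ge2$ sets of $K$-diameter at most $\lambda/2$, then they are at most*
$$(B/(\lambda\epsilon))^{O(L\log r)}.$$

**Proof** For a pair $z=(x,x')$, write $\operatorname{dist}(z)=\|x-x'\|_K$, and let $y\in\{0,1\}$ indicate that its labels differ. For a set $A$ of positive mass, let $D_A$ be $D$ conditioned on $A$, and define
$$\nu_A=D_A\times D_A,\qquad\operatorname{spread}(A)=\mathbf E_{\nu_A}\rho.$$
Keeping only the tasks whose two points lie in $A$ gives examples $(z,y)$ with $z\sim\nu_A$ and $\mathbf E[y\mid z]=\rho(z)$. Every estimate below uses fresh tasks. We first assume that all randomized steps succeed, and account for failures in Step 6.

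Steps 1–3 construct a procedure $\mathrm{Zoom}(A,t,c,\lambda_0)$, where $t,c,\lambda_0\in(0,1]$. It requires that for some $\lambda\ge\lambda_0$, which it need not know,
$$\psi(\lambda)\le t/2\quad\text{and}\quad\nu_A(E)\ge c,\qquad\text{where }E=\{z:\operatorname{dist}(z)\le\lambda/2\}.\tag{4}$$
It returns a set $A'\subset A$ with
$$D(A')\ge\frac c{16}D(A),\qquad\operatorname{spread}(A')\le18t.\tag{5}$$
In these three steps we write $\nu=\nu_A$.

**Step 1. Calibration.** Let $m$ be the smallest odd integer with $m\ge L\log_2(32/c)$, and put
$$\Psi(z)=\Big(\tfrac1{\sqrt2}\big(1,\varphi(z)\big)\Big)^{\otimes m},\qquad W=\Big(\frac{10B^2}{\lambda_0^2}\Big)^m,\qquad\tau=\frac{tc}{2W}.$$
Then $\|\Psi(z)\|\le1$ and $\langle\Psi(z),\Psi(z')\rangle=2^{-m}(1+\langle\varphi(z),\varphi(z')\rangle)^m$. Lemma 9 in Appendix A computes, in time polynomial in $1/\tau$, a function $h$ on pairs with finitely many values in $[0,1]$ such that
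$$\sum_v\|\mu_v\|\le\tau,\qquad\text{where }\mu_v=\mathbf E_\nu\big[(\rho-v)\,\Psi\,\mathbf 1\{h=v\}\big].\tag{6}$$
Call a function *admissible* if it equals $\langle w,\Psi\rangle$ for some $w$ with $\|w\|\le W$. Every admissible $q$ satisfies
$$\big|\mathbf E_\nu[(\rho-v)\,q\,\mathbf 1\{h=v\}]\big|\le W\|\mu_v\|.\tag{7}$$
The constant function $1$ is admissible, with $\|w\|=2^{m/2}$.

**Step 2. Finding close pairs.** We claim that $S=\{z:h(z)\le t\}$ satisfies
$$\nu(S)\ge c/2,\qquad\mathbf E_\nu[\rho\,\mathbf 1_S]\le2t\,\nu(S).\tag{8}$$
For $v>0$, let $\lambda_v$ be the largest solution of $\psi(\lambda_v)=v$. Fix a value $v>t$ of $h$, so that $\lambda_v\ge\lambda\ge\lambda_0$. Let $P_m$ be the Chebyshev polynomial of the first kind, and define
$$u_v(z)=\frac{2\operatorname{dist}(z)^2/\lambda_v^2-L^2-1}{L^2-1},\qquad q_v=P_m(u_v).$$
These functions appear only in the analysis.

We check that $q_v$ is admissible. We have $P_m(u)=2^{m-1}\prod_{i=1}^m(u-\zeta_i)$ with $|\zeta_i|\le1$. Since $L\ge2$, each factor $u_v-\zeta_i$ has the form $a+b\langle\theta,\varphi\rangle$ with $|a|\le8/3$ and $|b|\le2/(3\lambda_0^2)$. It is the inner product of $(1,\varphi)/\sqrt2$ with $\sqrt2(a,b\theta)$, whose norm is at most $5B^2/\lambda_0^2$. The tensor product of these $m$ vectors, multiplied by $2^{m-1}$, has norm at most $W$.

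By (1), and because $m$ is odd, there are three cases.

- If $\operatorname{dist}(z)\le\lambda_v$, then $\rho\le v$ and $q_v\le-1$, so $(\rho-v)q_v\ge0$.
- If $\operatorname{dist}(z)\ge L\lambda_v$, then $\rho\ge v$ and $q_v\ge1$, so $(\rho-v)q_v\ge0$.
- Otherwise $|q_v|\le1$, so $(\rho-v)q_v\ge-(\rho+v)$.

On $E$ the product is large. There $\rho\le t/2\le v/2$ and $u_v\le-1-L^{-2}$, and hence
$$-q_v\ge\tfrac12\Big(|u_v|+\sqrt{u_v^2-1}\Big)^m\ge\tfrac12(1+1/L)^m\ge\tfrac12\,2^{m/L}\ge16/c.$$
Therefore, for every pair,
$$(\rho-v)q_v\ge\frac{8v}c\mathbf 1_E-(\rho+v).$$
Integrate this over $\{h=v\}$, write $\rho+v=2v+(\rho-v)$, and apply (7) to $q_v$ and to $1$. After dividing by $v>t$ we obtain
$$\frac8c\,\nu(E\cap\{h=v\})\le2\nu(h=v)+\frac{2W}t\|\mu_v\|.$$
Summing over $v>t$ gives $(8/c)\,\nu(E\setminus S)\le2+c\le3$. Since $\nu(E)\ge c$, the first part of (8) follows. For the second part, apply (7) to the constant function on the levels $v\le t$:
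$$\mathbf E_\nu[\rho\,\mathbf 1_S]\le t\,\nu(S)+W\tau=t\,\nu(S)+tc/2\le2t\,\nu(S).$$

**Step 3. From pairs to points.** For $x_0\in A$, define the slice $A_{x_0}=\{x\in A:(x_0,x)\in S\}$, and let
$$g(x_0)=D_A(A_{x_0}),\qquad e(x_0)=\int_{A_{x_0}}\rho(x_0,x)\,dD_A(x).$$
For $x_0\sim D_A$ we have $\mathbf Eg=\nu(S)$ and $\mathbf Ee\le2t\,\nu(S)$. Call $x_0$ *good* if $g(x_0)\ge c/8$ and $e(x_0)\le8t\,g(x_0)$.

Points violating the first condition contribute at most $c/8\le\nu(S)/4$ to $\mathbf Eg$. Points violating the second contribute at most $\mathbf Ee/(8t)\le\nu(S)/4$. As $g\le1$, a random point is good with probability at least $\nu(S)/2\ge c/4$. For a good point, the triangle inequality gives
$$\operatorname{spread}(A_{x_0})\le2e(x_0)/g(x_0)\le16t.$$

The procedure draws points $x_0\sim D_A$ one at a time. It estimates $g(x_0)$ within $c/32$ and rejects the point if the estimate is below $3c/32$. Otherwise it estimates the spread of the slice within $t$, and returns the slice if that estimate is at most $17t$. Every good point is accepted, and every accepted slice satisfies (5).

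**Step 4. Building a partition.** Put $\eta=\epsilon/8$. From any set of mass at least $\eta$ we extract a subset of spread at most $\eta$, which we call a *cell*.

In case (b), call Zoom once with $t=\eta/18$, $c=1/r$ and $\lambda_0=\lambda$. Make the $r$ covering sets disjoint. Two independent points fall into the same set with probability at least $1/r$, and $\psi(\lambda)\le\epsilon/300\le t/2$. So (4) holds, and the cell has mass at least $w_0=\eta/(16r)$.

In case (a), we halve the spread repeatedly. Suppose that $\operatorname{spread}(A)\le s=2^{-j}$, which always holds for $j=0$. We claim that (4) holds with
$$t=s/36,\qquad c=L^{-14d},\qquad\lambda_0=L^{-j-8},\qquad\lambda=\lambda_{2s}/L^8.$$
Polynomial decay gives $\psi(L^{-j})\le s$, so $\lambda_{2s}\ge L^{-j}$ and $\lambda\ge\lambda_0$. It also gives $\psi(\lambda)\le2s/2^8\le t/2$.

Some $x_0\in A$ satisfies $\mathbf E_{x\sim D_A}\rho(x_0,x)\le s$. At least half of the mass of $D_A$ therefore has $\rho(x_0,x)\le2s$. By the lower bound in (1), these points lie in a ball of radius $L\lambda_{2s}=L^9\lambda$. That ball is covered by at most $(8L^9)^d\le L^{12d}$ balls of radius $\lambda/4$. After making these disjoint, the Cauchy–Schwarz inequality gives $\nu_A(E)\ge\frac14L^{-12d}\ge c$, as claimed.

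By (5), one call of Zoom halves the bound on the spread and retains at least a fraction $L^{-18d}$ of the mass. After $J=\lceil\log_2(1/\eta)\rceil$ calls we have a cell of mass at least $w_0=\eta L^{-18dJ}$. The degree $m=O(dL\log L)$ is the same in every call.

In both cases we start with $\mathcal X$ and keep extracting cells from what remains. Before each extraction we estimate the remaining mass within $\eta/2$, and stop if the estimate is at most $3\eta/2$. This produces disjoint cells $A_1,\dots,A_R$ with $R\le1/w_0$, and a remainder $A_0$ of mass at most $2\eta$.

**Step 5. Constructing the kernel.** For $1\le i,j\le R$, let $G_{ii}=1$, and for $i\ne j$ let $G_{ij}$ be the mean of $K_Q$ under $D_{A_i}\times D_{A_j}$. The matrix $G$ is positive semidefinite, because it is the second-moment matrix of the random vector $(\mathbf E_{D_{A_i}}f)_i$ plus a nonnegative diagonal matrix.

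Estimate the off-diagonal entries within $\eta/R$ to obtain a symmetric matrix $\widetilde G$ with unit diagonal. Its distance from $G$ in operator norm is at most $\eta$. Hence $\widehat G=(\widetilde G+\eta I)/(1+\eta)$ is positive semidefinite, has unit diagonal, and is entrywise within $2\eta$ of $G$. Extend it by $\widehat G_{00}=1$ and $\widehat G_{0i}=\widehat G_{i0}=0$, and let $\widehat K=\widehat G_{ij}$ on $A_i\times A_j$.

The triangle inequality gives $|\rho(x,x')-\rho(\tilde x,\tilde x')|\le\rho(x,\tilde x)+\rho(x',\tilde x')$. So on a product of two different cells, $\rho$ differs from its mean by at most $2\eta$ on average, and that mean is within $\eta$ of $\widehat\rho$. On $A_i\times A_i$ we have $\widehat\rho=0$, and the mean of $\rho$ is at most $\eta$. A random pair meets $A_0$ with probability at most $4\eta$. The total error is at most $7\eta$.

**Step 6. Resources.** Every set on which we condition has mass at least $w_0$, so a conditional example costs at most $w_0^{-2}$ tasks in expectation. Membership in such a set is decided by evaluating each stored function $h(x_0,\cdot)$ once. The number of randomized steps, and the cost of each, are polynomial in $1/w_0$ and in the largest value of $1/\tau$.

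By Hoeffding's inequality, Lemma 9 and a union bound, all steps succeed within a polynomial budget with probability at least $1-\eta$. If the budget is exceeded, or the final matrix is not positive semidefinite, we output the constant kernel $1$. The expected error is at most $8\eta=\epsilon$.

In case (a), $1/w_0=\epsilon^{-O(d\log L)}$, $1/\lambda_0=\epsilon^{-O(\log L)}$ and $m=O(dL\log L)$. In case (b), $1/w_0=O(r/\epsilon)$ and $m=O(L\log r)$. Substituting these values into $W$ gives the stated bounds. ■

## 4. Application to Nearest Neighbor

Consider a new task $f\sim Q$, with labeled points $x_1,\dots,x_n$ and a test point $x$ drawn independently from $D$. Let $\operatorname{er}_n(K')$ be the expected error of Nearest Neighbor under a kernel $K'$, with ties broken by index.

A rule that selects an index $i$ without seeing the new labels, and predicts $f(x_i)$, has expected error $\mathbf E\rho(x,x_i)$. The best error attainable with any metric shared by the tasks is therefore
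$$\operatorname{opt}_n=\mathbf E\min_{i\le n}\rho(x,x_i).$$
This is the optimality property of the canonical distortion measure (Baxter and Bartlett, 1997).

**Theorem 4** *Under the assumptions of Theorem 3, the learned kernel satisfies, for every $n$,*
$$\mathbf E\operatorname{er}_n(\widehat K)\le\operatorname{opt}_n+n\epsilon.$$

**Proof** Since $\|x-x'\|_{\widehat K}^2=4\widehat\rho(x,x')$, the selected index $j$ minimizes $\widehat\rho(x,x_j)$. Hence
$$\rho(x,x_j)\le\min_i\rho(x,x_i)+\sum_i|\widehat\rho(x,x_i)-\rho(x,x_i)|.$$
Take expectations and apply (3). ■

In case (a), time $(BN/\gamma)^{O(dL\log^2L)}$ thus suffices to come within $\gamma$ of the optimal learning curve at all sample sizes $n\le N$. Every bound on the expected error of Nearest Neighbor under any fixed metric transfers to the learned kernel, including Theorem 6 of Pentina and Ben-David (2018).

For an explicit bound, partition $\mathcal X$ into $r(\lambda)$ sets of $K$-diameter at most $\lambda$. A set of mass $a$ contains $x$ and no labeled point with probability $a(1-a)^n\le1/(en)$. Consequently
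$$\operatorname{opt}_n\le\psi(\lambda)+\frac{r(\lambda)}{en}.\tag{9}$$
The covering numbers of the other kernels in the family play no role.

### 4.1. Selecting a kernel from the family

The kernel $\widehat K$ need not belong to the original family. Under a power law, it can be converted into a member of the family at the price of a constant factor. The proof is in Appendix B.

**Theorem 5** *Let $\varphi$ take explicitly given values in $\mathbb R^p$. Let $\Theta$ be a closed convex set of parameters of norm at most $B^2$, each representing a kernel, with polynomial-time Euclidean projection. Suppose that (2) holds for a kernel represented in $\Theta$ with doubling dimension at most $d$, where $d\ge1$, $\alpha\in(0,2]$ and $\kappa\in(0,1]$ are known constants. In time polynomial in $p$, $B$, $N$ and $1/\gamma$, using two labels per task, one can find $\widehat\theta\in\Theta$ whose kernel satisfies*
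$$\mathbf E\operatorname{er}_n(K_{\widehat\theta})\le\operatorname{opt}_n/\kappa+\gamma\qquad\text{for all }n\le N.$$

This applies both to positive semidefinite matrices of bounded norm and to nonnegative weight vectors of bounded norm.

## 5. Application in active learning

Suppose that a new task comes with an unlabeled pool $x_1,\dots,x_N$ drawn independently from $D$. A *query-and-copy* procedure selects points to query, and assigns each pool point to one of them, before seeing any labels. It then copies the labels along the assignment. Labeling one representative per cluster is of this form, for any clustering. With $r$ queries, the smallest possible expected fraction of wrong labels is
$$\operatorname{opt}_{r,N}=\mathbf E\min_{1\le|I|\le r}\frac1N\sum_{l=1}^N\min_{i\in I}\rho(x_i,x_l).$$

Define $C(I)=\frac1N\sum_l\min_{i\in I}\widehat\rho(x_i,x_l)$, with $C(\emptyset)=1$. Order the pool greedily, each time adding the point that decreases $C$ the most.

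**Theorem 6** *Under the assumptions of Theorem 3, query the first $j$ points in this order, and give every pool point the label of its nearest queried point under $\widehat K$. For all $1\le j,r\le N$, the expected fraction of wrong labels is at most*
$$\operatorname{opt}_{r,N}+e^{-j/r}+2N\epsilon.$$

**Proof** We use the greedy argument of Nemhauser et al. (1978). Let $I^*$ be an optimal set for the given pool, and let $I$ be the current greedy set. Adding all of $I^*$ decreases $C$ by at least $C(I)-C(I^*)$. This decrease is at most the sum of the decreases from its individual elements. So each greedy step removes at least a fraction $1/r$ of any positive gap, and after $j$ steps $C(I)\le C(I^*)+e^{-j/r}$.

For every assignment, the costs under $\rho$ and $\widehat\rho$ differ by at most $\frac1N\sum_{i\ne l}|\widehat\rho(x_i,x_l)-\rho(x_i,x_l)|$, whose expectation is at most $N\epsilon$. Apply this to the greedy assignment and to the optimal one. ■

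Since $\operatorname{opt}_{r(\lambda),N}\le\psi(\lambda)$, taking $\epsilon=\gamma/(2N)$ gives error at most $\psi(\lambda)+2\gamma$ with at most $\lceil r(\lambda)\ln(1/\gamma)\rceil$ queries. This number does not depend on the pool size or on the family. The theorem makes no comparison with procedures that adapt their queries to the labels.

## 6. Computational lower bounds

A *$k$-junta* is a Boolean function on $\{0,1\}^p$ that depends on $k$ unknown coordinates. We say that *juntas are easy* if they can be learned to expected error $\gamma$, from uniform random examples, in time polynomial in $p$, $2^k$ and $1/\gamma$. This is widely believed to be false. The algorithms of Mossel et al. (2004) and Valiant (2015) take time $p^{\Theta(k)}$. The proofs for this section are in Appendix C.

**Theorem 7** *Let $D$ be uniform on $\{0,1\}^p$, and let $\varphi_j(x,x')=(x_j-x_j')^2/\sqrt p$. Consider the environments that satisfy $\rho(x,x')\le\|x-x'\|_K$ for some representable $K$ with $B^2=2\sqrt p$ and doubling dimension at most 2. Either of the following would imply that juntas are easy.*

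*(i) A multi-task learner, allowed any number of examples per task, reaches expected error $\epsilon$ on a new task in time polynomial in $p$ and $1/\epsilon$ for all these environments.*

*(ii) A learner that sees only examples of the new task does so for those environments that also satisfy $\rho(x,x')\ge\|x-x'\|_K/3$.*

Part (i) indicates that efficient learning needs some assumption beyond one-sided PL and low dimension. The environments in part (ii) are learnable in polynomial time from many tasks, by Theorem 4 and (9).

The next bound is unconditional, but concerns a restricted model. A *statistical query* is a function of one labeled pair with values in $[-1,1]$. It is answered by its expectation, up to an adversarial error of at most $\tau$.

**Theorem 8** *Let $k$ be a sufficiently large even integer, let $s\ge1$ be an integer, and let $p\ge ks$. There are environments on $\{0,1\}^p$ that satisfy the assumptions of Theorem 3(a) for Mahalanobis metrics, with $d=O(k)$, $L=7s$ and $B^2=10ps$, and have the following property. Suppose that an algorithm makes $q$ statistical queries of tolerance $\tau\le2^{-k}$, and on each of these environments estimates $\rho$ within $2^{-k}$ in $L_1(D\times D)$ with probability at least $1/2$. Then*
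$$\frac{q+1}{\tau^2}\ge4^{-k-1}\Big(\frac p{ks}\Big)^{ks/10}.$$

For fixed $k$ and $s$ and growing $p$, this is $B^{\Omega(dL)}$. For $s=1$ the support consists of $r=2^{k/2}$ sets of diameter zero, so the bound is also $B^{\Omega(\log r)}$, as in Theorem 3(b). Our algorithm uses individual unlabeled points in Step 3. Theorem 8 is therefore evidence that its exponent is nearly optimal, and is not a lower bound for all algorithms.

## 7. Conclusion

Under two-sided Probabilistic Lipschitzness with polynomial decay, and for fixed distortion and doubling dimension, a nearly optimal kernel for Nearest Neighbor can be learned in polynomial time from two labels per task. The marginal distribution is arbitrary, and only one kernel in the family has to be low-dimensional. In this setting both problems left open by Pentina and Ben-David (2018) are resolved. With one-sided PL alone, the same conclusion would make juntas easy.

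Our setting is more restrictive than theirs in that the family is linearly parametrized, the tasks share a marginal distribution, and (1) is two-sided and pointwise. The polynomial also has a large degree. We do not know whether the result extends to arbitrary task-specific marginals, or to environments that violate (1) on a constant fraction of the pairs.

## Appendix A. Supplementary results

The following is a kernel version of the multicalibration procedure of Hébert-Johnson et al. (2018). We include its standard proof.

**Lemma 9** *Let $(z,y)$ be random with $y\in\{0,1\}$, and let $\Psi$ map into the unit ball of a Hilbert space. For $\tau,\delta\in(0,1)$, using a number of examples, operations and inner products polynomial in $1/\tau$ and $\log(1/\delta)$, one can compute a function $h$ with finitely many values in $[0,1]$ such that, with probability at least $1-\delta$,*
$$\sum_v\big\|\mathbf E[(y-v)\Psi(z)\mathbf 1\{h(z)=v\}]\big\|\le\tau.$$
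*The function $h$ can be evaluated within the same time bound.*

**Proof** Let $M=\lceil8/\tau^2\rceil$. We keep the values of $h$ in $\{0,1/M,\dots,1\}$, starting from $h=0$. In each round, let $\mu_v$ be the expectations in the statement, and let $\widehat\mu_v$ be their empirical versions on $n$ fresh examples. Put $\Delta=\sum_v\|\widehat\mu_v-\mu_v\|$.

Since $\sum_v\mathbf E\|\widehat\mu_v-\mu_v\|^2\le1/n$, we have $\mathbf E\Delta\le\sqrt{(M+1)/n}$. Changing one example changes $\Delta$ by at most $2/n$. By McDiarmid's inequality, a polynomial $n$ ensures that $\Delta\le\tau/4$ in each of the first $M+1$ rounds, with probability at least $1-\delta$.

If $\sum_v\|\widehat\mu_v\|\le3\tau/4$, we stop, and the conclusion holds. Otherwise, let
$$g(z)=\langle\widehat\mu_{h(z)},\Psi(z)\rangle/\|\widehat\mu_{h(z)}\|,$$
with $0/0=0$. Then $|g|\le1$ and $\mathbf E[(y-h)g]\ge\sum_v\|\widehat\mu_v\|-\Delta\ge\tau/2$. Replacing $h$ by $h+\tau g/2$ decreases $\mathbf E(y-h)^2$ by at least $\tau^2/4$. Clipping to $[0,1]$ does not increase this loss, and rounding to the grid increases it by at most $1/M\le\tau^2/8$. So there are at most $M$ updates.

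Each $\widehat\mu_v$ is a linear combination of sampled values of $\Psi$. Thus $h$ can be evaluated by replaying the updates, using only inner products. ■

## Appendix B. Nearest Neighbor

### B.1. Proof of Theorem 5

Compute $\widehat\rho$ by Theorem 3(a), with $\epsilon$ chosen below. Put $b=2/\alpha\ge1$, and define the intervals
$$I(z)=\big[\rho(z)^b,(\rho(z)/\kappa)^b\big],\qquad\widehat I(z)=\big[\widehat\rho(z)^b,(\widehat\rho(z)/\kappa)^b\big].$$
Their corresponding endpoints differ by at most $b\kappa^{-b}|\widehat\rho(z)-\rho(z)|$. By (2), the true parameter satisfies $\langle\theta,\varphi(z)\rangle\in I(z)$.

Use the distance from $\langle\theta',\varphi(z)\rangle$ to $\widehat I(z)$ as the loss of $\theta'\in\Theta$. It is convex and 1-Lipschitz in $\theta'$, and it needs no labels. Projected stochastic gradient descent on $O(B^4/\epsilon^2)$ fresh pairs returns $\widehat\theta\in\Theta$ with expected excess loss at most $\epsilon$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). The expected distance from $\langle\widehat\theta,\varphi(z)\rangle$ to $I(z)$ is therefore at most
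$$\epsilon'=(2b\kappa^{-b}+1)\epsilon.$$

Let $a(z)=\langle\widehat\theta,\varphi(z)\rangle^{1/b}$, and let $\Delta(z)$ be the distance from $a(z)$ to $[\rho(z),\rho(z)/\kappa]$. The inequality $|u^{1/b}-v^{1/b}|\le|u-v|^{1/b}$ and Jensen's inequality give $\mathbf E\Delta\le(\epsilon')^{1/b}$.

Write $z_i=(x,x_i)$. Let $j$ minimize $a(z_j)$, and let $i$ minimize $\rho(z_i)$. Then
$$\rho(z_j)\le a(z_j)+\Delta(z_j)\le a(z_i)+\Delta(z_j)\le\rho(z_i)/\kappa+2\sum_{l\le n}\Delta(z_l).$$
The expected error is at most $\operatorname{opt}_n/\kappa+2N(\epsilon')^{1/b}$. Choose $\epsilon$ so that $\epsilon'=(\gamma/(2N))^b$. ■

## Appendix C. Lower bounds

### C.1. Proof of Theorem 7

Let $g$ be a junta on the unknown coordinates $i_1,\dots,i_k$. Define
$$\|x-x'\|_K^2=\sum_{j=1}^k4^{1-j}(x_{i_j}-x'_{i_j})^2.$$
The parameter of this kernel has norm at most $2\sqrt p$. If $j$ is the first index with $x_{i_j}\ne x'_{i_j}$, then
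$$2^{1-j}\le\|x-x'\|_K\le\tfrac2{\sqrt3}\,2^{1-j}.\tag{10}$$

Consider a ball of radius $\lambda$, and let $j\le k$ be the first index with $2^{1-j}\le\lambda$. If there is none, the ball has diameter zero. Otherwise all its points agree on $i_1,\dots,i_{j-1}$. Fixing coordinate $i_j$, and $i_{j+1}$ if it exists, splits the ball into at most four sets of diameter at most $\lambda/2$. So the doubling dimension is at most 2.

For (i), let a task be $g$ with probability $2^{-k}$, and the constant $1$ otherwise. Then $\rho=0$ at distance zero, and $\rho\le2^{-k}\le\|x-x'\|_K$ at positive distance. Training tasks of any size can be simulated from random examples of $g$.

For (ii), let a task be $x\mapsto(-1)^{x_{i_j}}$ with probability $2^{-j}$ for $j=1,\dots,k$, and $g$ with the remaining probability $2^{-k}$. Again $\rho=0$ at distance zero. If the first difference is at index $j$, then $2^{-j}\le\rho\le2^{1-j}$. By (10), $\|x-x'\|_K/3\le\rho\le\|x-x'\|_K$. This learner uses no training tasks, so none have to be simulated.

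In both environments the new task is $g$ with probability at least $2^{-k}$. Run the learner with $\epsilon=\gamma2^{-k}$, and present $g$ as the new task. Its expected error on $g$ is at most $\gamma$, and its running time is polynomial in $p$, $2^k$ and $1/\gamma$. ■

### C.2. Proof of Theorem 8

We use the Fourier method of Blum et al. (1994).

**The environments.** At most $2^{0.47k}$ vectors of $\mathbb F_2^k$ have weight at most $k/10$. A union bound over a random subspace therefore gives a linear code $\mathcal C$ of dimension $k/2$ such that all nonzero vectors of $\mathcal C$ and $\mathcal C^\perp$ have weight greater than $k/10$. Call $a\in\mathbb F_2^k$ *heavy* if every vector of $a+\mathcal C^\perp$ has weight greater than $k/10$. Heavy vectors exist, since there are $2^{k/2}$ cosets.

Choose disjoint blocks $S_1,\dots,S_k\subset\{1,\dots,p\}$ of size $s$, and put $u_i(x)=\sum_{j\in S_i}x_j$. Let $D$ be uniform on $\{x:u(x)\bmod2\in\mathcal C\}$. A task is $\pm(-1)^{\langle a,u(x)\rangle}$, with a uniform sign and a uniform heavy $a$. Set
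$$\|x-x'\|_K^2=\frac{10}k\|u(x)-u(x')\|^2,\qquad\psi(\lambda)=\max\{0,2\lambda-1\}.$$
With $\varphi(x,x')=(x-x')(x-x')^\top/p$, the parameter has norm $10ps/\sqrt k\le B^2$. The distance is Euclidean in $k$ dimensions, so $d=O(k)$.

If $\rho(x,x')>0$, the two codewords differ. The distance then exceeds 1, which gives the upper bound in (1). All distances are at most $\sqrt{10}\,s<L/2$, which gives the lower bound. Finally, $\psi(1)=1$ and $\psi(\lambda/L)\le\psi(\lambda)/2$.

**One query.** Denote a labeled pair by $(x,l,x',l')$, and let $\mathbf E_0$ be expectation under the uniform distribution on all such tuples. The Fourier characters are $\chi_U(x)\chi_V(x')\,l^\beta(l')^{\beta'}$, where $\chi_U(x)=(-1)^{\sum_{j\in U}x_j}$ and $\beta,\beta'\in\{0,1\}$.

A character can have nonzero mean in our environment only if $\beta=\beta'$ and both $U$ and $V$ are unions of blocks. If $\beta=0$, their block indicators must lie in $\mathcal C^\perp$. If $\beta=1$, they must lie in the coset of a heavy vector. So at most $2\cdot4^k$ nonconstant characters have nonzero mean, and each has $U\cup V\subset\bigcup_iS_i$ and $|U\cup V|>ks/10$.

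Now choose the blocks uniformly at random. A fixed set of $w$ coordinates lies in their union with probability at most $(ks/p)^w$. For a fixed query $g$, the Cauchy–Schwarz inequality, Parseval's identity and Markov's inequality give
$$\Pr_{S_1,\dots,S_k}\big[\,|\mathbf Eg-\mathbf E_0g|>\tau\,\big]\le\delta_0,\qquad\text{where }\delta_0=\frac{2\cdot4^k}{\tau^2}\Big(\frac{ks}p\Big)^{ks/10}.$$

**The algorithm.** Fix the algorithm's randomness, and run it with the answers $\mathbf E_0g$. Its queries and its output $\widehat\rho$ are then independent of the blocks. We may assume that $0\le\widehat\rho\le1$. Add the query $g^*=ll'(1-2\widehat\rho(x,x'))$, for which $\mathbf E_0g^*=0$. With probability at least $1-(q+1)\delta_0$, all answers are valid and $|\mathbf Eg^*|\le\tau$.

On the other hand, $K_Q=1$ whenever the two codewords coincide, which has probability $2^{-k/2}$. An accurate output would therefore satisfy
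$$\mathbf Eg^*=\mathbf E[K_Q(1-2\widehat\rho)]\ge\mathbf EK_Q^2-2\,\mathbf E|\widehat\rho-\rho|\ge2^{-k/2}-2^{1-k}>\tau.$$
Against the oracle that answers $\mathbf E_0g$ whenever this is valid, the average success probability is thus at most $(q+1)\delta_0$. Requiring it to be at least $1/2$ gives the theorem. ■
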